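# REORDERING A FORCING MULTISET CAN SELECT THE FINAL MODEL IN SCALE-INVARIANT GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weight decay acts on a scale-invariant model through a scalar sequence called directional forcing, and reversing this sequence has been observed to cost thirty points of accuracy. We ask how much of the final model the order alone can decide. For full-batch descent with a constant learning rate and small nonnegative decay, it can decide the model completely within a hemisphere. For Rayleigh quotients and well-conditioned minima, the orderings of a plain on–off schedule become dense in the hemisphere around the minimizer. At a generic nondegenerate minimum of any condition number, any finite list of models in that hemisphere is attained *exactly* by reorderings of one schedule, whose decay is $O(1/T)$ over $T$ steps. Any two such models are the endpoints of a schedule and its reverse. This remains true when many blocks share the schedule. Neither the hemisphere nor the rate $1/T$ can be improved in general, although other critical points can extend the reachable region to the whole sphere.

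## 1 INTRODUCTION

A decay schedule is often summarized by quantities that ignore order, such as its peak or its total dose. For a scale-invariant model these summaries lose information. The effective step $\Phi_t$ obeys the recurrence of Amin et al. (2026),

$$\Phi_{t+1}=\frac{B_t\Phi_t}{1+U_t\Phi_t^2},\qquad B_t=\frac{\eta_{t+1}}{\eta_ta_ta_{t+1}},\qquad a_t=1-\eta_t\lambda_t, \tag{1}$$

where $\eta_t$ is the learning rate, $\lambda_t$ the decay, and $U_t$ the squared gradient norm on the sphere. Anonymous (2027) characterizes the *forcing* paths $(B_t)$ that bounded decay can realize. That paper also shows that two transitions of (1) do not commute, and reports a 30.34-point accuracy gap between a forcing path and its reverse.

How different can two models be if they are trained from the same state with the same forcing values? One might expect strong restrictions. The control is one scalar for all parameters, and with a constant learning rate and small nonnegative decay it is confined to a narrow interval above one. We show that these restrictions can leave the endpoint essentially free. Our contributions are:

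- **Dense endpoints from two values.** For Rayleigh quotients and well-conditioned minima, choosing only when to switch a fixed decay on approximates every direction in a hemisphere (Theorem 1).
- **Exact endpoints for generic losses.** One multiset of $O(1/T)$ decay values can be reordered to hit any finite list of targets. Reversal suffices for two targets (Theorem 2).
- **Sharpness.** Decay $o(1/T)$ cannot move the endpoint, and for some losses no schedule leaves the hemisphere (Proposition 1).

## 2 Related work

The closest result is the order dependence in Anonymous (2027), which is proved for the scalar $\Phi_t$ over two transitions at fixed gradient energy. We study the full direction under the true gradient, using the equivalence between decay and growing learning rates of Li & Arora (2020). On quadratics, descent applies a polynomial in the Hessian, so reciprocal-eigenvalue steps terminate it (see Young, 1953). Helmke & Fuhrmann (2000) describe the reachable sets of shifted inverse iteration, and Jordan (2008) treats further matrix iterations. Mudrik et al. (2026) study reaching critical points of nonquadratic losses with free coefficients on past gradients. Here the loss is generic, the equivalent step size can only increase, and it must do so slowly. Normalization and decay are known to cause loss spikes (Lobacheva et al., 2021; Li et al., 2026), and Gao et al. (2026) analyze delayed spikes. We prescribe where such a spike lands. Shumailov et al. (2021) manipulate training by reordering the data. Our proofs borrow the ideas of delayed bifurcation (Baesens, 1991), the anti-integrable limit (Aubry & Abramovici, 1990), and the face conditions of Miranda (1940).

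## 3 Directional dynamics under reordered decay

**Removing the decay.** Let $w=(w^1,\dots,w^k)$ have nonzero blocks. Let $L$ be smooth and invariant under positive rescaling of each block, so that $\nabla_bL(w)\perp w^b$. The *direction* $[w]$ normalizes every block. Fix $\eta>0$. A *schedule* is a sequence $s=(s_0,\dots,s_{T-1})$ of nonnegative numbers, and it generates

$$w_{t+1}=e^{-s_t}w_t-\eta\nabla L(w_t),\qquad 0\le\eta\lambda_t=1-e^{-s_t}\le s_t,\qquad B_t=e^{s_t+s_{t+1}}.$$

Its endpoint is $u_T(s)=[w_T]$. With $\Sigma_t=\sum_{j<t}s_j$ and $v_t=e^{\Sigma_t}w_t$,

$$v_{t+1}=v_t-\gamma_t\nabla L(v_t),\qquad \gamma_t=\sqrt{\ell_t\ell_{t+1}},\qquad \ell_t=\eta e^{2\Sigma_t}. \tag{2}$$

We call $\ell_t$ the *level*. Reordering preserves the first and last levels and changes the time spent at those in between.

**Coordinates near a minimizer.** For a direction $q$, put $N_q=\prod_b(q^b)^\perp$, a space of dimension $d$. A critical direction is *nondegenerate* if the Hessian is invertible on $N_q$. Let $w_*$ be a local minimizer with direction $u_*$ and Hessian $H$, and write $v^b=r^bu_*^b+x^b$ with $x\in N_{u_*}$. The gradient vanishes on $\{x=0\}$. Together with orthogonality, this gives

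$$\nabla_xL=M(v)x,\qquad \nabla_rL=O(|x|^2) \tag{3}$$

near $w_*$, where $M(r,x)=\int_0^1\nabla^2_{xx}L(r,\theta x)\,d\theta$ is symmetric. The *hemisphere* is

$$\mathcal H=\{z:\langle z^b,u_*^b\rangle>0\text{ for every block }b\}.$$

**Regular minimizers.** Suppose $H$ has eigenvalues $1/\eta>h_1>\dots>h_d>0$ on $N_{u_*}$, with unit eigenvectors $e_i$. Put $\mu_i=1-\eta h_i$ and $\mu=\mu_d$. We distinguish two kinds of mode and assign each a level $g_i$.

- Mode $i$ is *free* if $\mu_i>\mu^2$. Then $g_i=1/h_i$.
- Mode $i$ is *driven* if $\mu_i<\mu^2$. Then $g_i$ is the unique root of $gh_i-1=(1-gh_d)^2$ in $(1/h_i,1/h_d)$.

Call $w_*$ *regular* if each mode is free or driven, the $g_i$ are distinct, and $\tau_i:=\frac12\nabla^3L(w_*)[e_i,e_d,e_d]\neq0$ for every driven mode. Among second and third derivatives with $0\prec\eta H\prec I$ on $N_{u_*}$, these conditions are open and dense.

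An initial point $w_0$ is *admissible* if its run without decay converges to a regular minimizer $w_*$ and it avoids the null set of Lemma 1. In particular, almost every point near a regular minimizer is admissible.

## 4 Reordering an on–off schedule

We begin with a multiset that is not tuned to the target. Let $\mathcal E_{n,T}$ be the set of endpoints of all schedules with $n$ entries equal to $\epsilon$ and $T-n$ entries equal to zero.

**Theorem 1** (Dense endpoints)**.** *Assume one of the following.*

*(a) The point $w_0$ is admissible and every mode is free, that is, $h_1/h_d<2-\eta h_d$.*

*(b) There is one block and $L(w)=\langle w,Aw\rangle/(2|w|^2)$, where $A\succeq0$ has simple spectrum and $Au_*=0$. Moreover $\eta\|A\|<|w_0|^2$, $\langle w_0,u_*\rangle>0$, and no eigencoordinate of $w_0$ vanishes.*

*Then, for every sufficiently small $\epsilon>0$ outside a countable set,*

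$$\lim_{n\to\infty}\ \limsup_{T\to\infty}\ \sup_{z\in\mathcal H}\operatorname{dist}(z,\mathcal E_{n,T})=0.$$

A long initial run of zeros brings the iterate exponentially close to the minimizer. The level can then pass far beyond the stability threshold before the deviation becomes visible. Waiting near level $1/h_i$ adjusts the $i$-th component, and the last zeros amplify all components to their target values. Appendix B gives the proof. In case (b), $u$ and $-u$ represent the same model, so every model is approximated.

This linear mechanism fails at a general ill-conditioned minimum. After the initial wait, a driven mode is dominated by the square of the slowest mode, which regenerates it after it has been suppressed. The next section overcomes this.

## 5 Exact endpoints at any condition number

Let $\mathcal V$ be the set of endpoints $z$ of chains $u_*=q_0,q_1,\dots,q_l=z$ in which $q_0,\dots,q_{l-1}$ are nondegenerate critical directions and $\langle q_j^b,q_{j+1}^b\rangle>0$ for all $j$ and $b$. Taking $l=1$ shows that $\mathcal H\subseteq\mathcal V$.

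**Theorem 2** (Exact selection by order)**.** *Let $w_0$ be admissible and let $z_1,\dots,z_R\in\mathcal V$. There is a constant $C$ such that, for every $T\ge C$, there are schedules $s^1,\dots,s^R\in[0,C/T]^T$ with the following properties.*

1. *For every $j$, $u_T(s^j)=z_j$.*
2. *All schedules begin with zero, have the same multiset of decay values, and have the same multiset of forcing values $B_0,\dots,B_{T-2}$.*
3. *If $R=2$, then $s^2$ can be taken to be the reverse of $s^1$. Their forcing sequences are then also reverses.*

Thus a schedule can end exactly at the minimizer while its reverse ends at any chosen model in $\mathcal V$. The two runs have the same initial effective step, the same decay dose, and the same action $\sum_t|\log B_t|\le2C$. Choosing the targets to form a fine net gives one multiset whose orderings approximate all of $\mathcal V$.

The main step controls the driven modes. Each increase of the level gives such a mode a small kick. After later contraction and expansion, the kicks near level $g_i$ carry the most weight. Waiting times proportional to the inverse square of the distance to $g_i$ make a single kick dominate, at only a constant-factor cost in time. Moving that kick by one step reverses its effect. We obtain one sign-changing parameter per mode (Appendix C), and a single fixed-point argument then tunes all $R$ orderings together (Appendix D).

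## 6 How far order can reach, and at what cost

**Proposition 1** (Sharpness)**.**

1. *For admissible $w_0$ there is $c>0$ such that $u_T(s)\to u_*$ as $T\to\infty$, uniformly over schedules with $\sum_ts_t\le c$.*
2. *In case (b) of Theorem 1, every schedule ends in $\mathcal H$. If also the nonzero eigenvalues of $A$ lie in $[1,3/2]$ and $\eta<|w_0|^2/4$, then for almost every such $w_0$ the set of all endpoints is exactly $\mathcal H$, under any positive cap on the decay.*

For other losses, $\mathcal V$ is the whole sphere. For $L(u)=-\sum_iu_i^4$, the signed coordinate vectors and the normalized sums of two orthogonal ones are nondegenerate critical points. They are connected through acute angles, and their open hemispheres cover the sphere. Both properties survive a small perturbation that makes a minimizer regular.

**Discussion and conclusion.** A forcing multiset can be compatible with exact optimization and, in another order, with any prescribed loss value attained on $\mathcal V$. Order-independent summaries therefore cannot in general certify the final model, even for decay of size $O(1/T)$.

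The results concern full-batch gradients and isolated minimizing directions, so they do not account for the particular gap measured by Anonymous (2027). Persistent noise blocks our mechanism, because $U_t\ge U>0$ in (1) gives $\Phi_{t+1}\le B_t/(2\sqrt U)$. The multiset and the constant in Theorem 2 depend on the loss, the start and the targets, and the construction assumes exact arithmetic. Whether an untuned multiset suffices at every regular minimizer remains open.

## A THE RUN WITHOUT DECAY

Throughout the appendices, $y_t=v_t-w_*$ and $y_{i,t}=\langle e_i,y_t\rangle$. Positive constants $c$ and $C$ may change between lines. For a driven mode, define

$$\chi_i(\gamma)=\frac{-\tau_i}{h_i-2h_d+\gamma h_d^2}.$$

The denominator equals $(\mu^2-\mu_i)/\eta>0$ at $\gamma=\eta$. Hence $\chi_i$ is smooth with nonzero derivative on $[\eta,\infty)$.

### A.1 Approach to a regular minimizer

**Lemma 1.** *The following holds for all $w_0$ outside a null set. If the run without decay converges to a regular minimizer, there are $\vartheta<1$ and nonzero numbers $\alpha_i$, one for each free mode, such that*

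$$y_t=\mu^t\big(\alpha_de_d+O(\vartheta^t)\big),\qquad r_t-r_*=O(\mu^{2t}),$$

$$y_{i,t}=\begin{cases}\mu_i^t\big(\alpha_i+O(\vartheta^t)\big),&i\text{ free},\\ \mu^{2t}\big(\alpha_d^2\chi_i(\eta)+O(\vartheta^t)\big),&i\text{ driven}.\end{cases}$$

*Proof.* By (3), $x_t$ and then $r_t-r_*$ decay geometrically. So $M(v_t)-M(w_*)$ is summable, which improves the bounds to $x_t=O(\mu^t)$ and $r_t-r_*=O(\mu^{2t})$. Therefore $y_{i,t+1}=\mu_iy_{i,t}+O(\mu^{2t})$. This gives the expansion for free modes, the bound $O(\mu^{2t})$ for driven modes, and hence the expansion of $y_t$. Substituting the latter into Taylor's formula yields

$$y_{i,t+1}=\mu_iy_{i,t}-\eta\tau_i\alpha_d^2\mu^{2t}+O(\vartheta^t\mu^{2t}).$$

The expansion for driven modes follows after increasing $\vartheta$.

It remains to show that $\alpha_i\ne0$ almost everywhere. Let $F(v)=v-\eta\nabla L(v)$, and fix a regular minimizer and a free mode $i$. For $r$ near $r_*$, let $\mu_i(r)$ and $e_i(r)$ be the smooth eigendata of $I-\eta M(r,0)$. Choose $\underline\mu<\mu_i$ and $\mu<\mu'<\bar\mu<1$ with $\bar\mu^2<\underline\mu$.

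By (3), orbits starting in a small neighborhood $V$ stay near $w_*$ and satisfy $|x_t|\le\bar\mu^t|x_0|$. Their derivatives with respect to the starting point obey

$$\|Dx_{t+1}\|\le\mu'\|Dx_t\|+C|x_t|\|Dr_t\|,\qquad \|Dr_{t+1}\|\le\|Dr_t\|+C|x_t|\big(\|Dr_t\|+\|Dx_t\|\big).$$

Thus $\|Dr_t\|\le C$ and $\|Dx_t\|\le C\bar\mu^t$. Put $\psi(v)=\langle e_i(r),x\rangle$. The smooth function $E(v)=\psi(F(v))-\mu_i(r)\psi(v)$ is $O(|x|^2)$, and

$$\tilde\alpha(v_0):=\lim_{t\to\infty}\frac{\psi(v_t)}{\prod_{j<t}\mu_i(r_j)}=\psi(v_0)+\sum_{t\ge0}\frac{E(v_t)}{\prod_{j\le t}\mu_i(r_j)}.$$

The $t$-th summand and its derivative are $O\big(|x_0|(1+t)(\bar\mu^2/\underline\mu)^t\big)$. After shrinking $V$, the function $\tilde\alpha$ is therefore $C^1$ with nonzero derivative, and its zero set is null. Since $r_t$ converges at rate $O(\bar\mu^{2t})$, $\tilde\alpha$ vanishes exactly when the coefficient $\alpha_i$ of that orbit does.

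Countably many such $V$ cover the regular minimizers, so it suffices that preimages of null sets under $F$ are null. The determinant of $DF(\theta v)=I-\eta\theta^{-2}\nabla^2L(v)$ vanishes for only finitely many $\theta>0$. Hence $F$ is a local diffeomorphism almost everywhere, which gives this property. □

### A.2 Rayleigh quotients

In case (b) of Theorem 1, let $\kappa_1>\dots>\kappa_d$ be the nonzero eigenvalues of $A$. With $\Phi_t=\gamma_t/|v_t|^2$, every schedule satisfies

$$r_{t+1}=\big(1+2\Phi_tL(v_t)\big)r_t,\qquad x_{i,t+1}=\big(1+2\Phi_tL(v_t)-\Phi_t\kappa_i\big)x_{i,t}. \tag{4}$$

Without decay, $|v_t|$ is nondecreasing, so $\Phi_t\kappa_1<1$. Each step then multiplies $x_i/r$ by a number in $(0,1-\Phi_t\kappa_d/2]$. It follows that $\sum_t\Phi_t|x_t/r_t|^2<\infty$. Since $2L\le\kappa_1|x/r|^2$, the radius $r_t$ converges to a finite $r_*$. Hence $\Phi_t$ is bounded below and $v_t\to w_*=r_*u_*$ geometrically.

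With $h_i=\kappa_i/r_*^2$, equation (4) now gives $y_{i,t}/\mu_i^t\to\alpha_i\ne0$ for every $i$, and $r_t-r_*=O(\mu^{2t})$.

## B PROOF OF THEOREM 1

By compactness, it suffices to treat each target in a dense subset of $\mathcal H$. Take $z=[w_*+\zeta]$, where $\zeta\in N_{u_*}$ has all coordinates $\zeta_i=\langle e_i,\zeta\rangle$ nonzero.

The available levels are $\Lambda_j=\eta e^{2j\epsilon}$ for $0\le j\le n$. Put $\Gamma=\Lambda_n$. An ordering is a choice of the number $m_j$ of zeros at each level, with $\sum_jm_j=T-n$. Exclude the countably many $\epsilon$ for which $\eta e^{j\epsilon}h_i=1$ for some $i$ and $j$. Every possible step then satisfies $|1-\gamma h_i|\ge c\gamma$, with $c$ independent of $n$. Define the linear prediction and the contraction vectors by

$$\bar y_{i,t}=\alpha_i\prod_{j<t}(1-\gamma_jh_i),\qquad E_j=\big(-\log|1-\Lambda_jh_i|\big)_{i\le d}.$$

**Choosing proportions.** Fix $0<\underline E<-\log\mu_d$ and $\bar E>E_*>-\log\mu_1$. In case (a) we can and do require $\bar E<2\underline E$. Put $\nu_*=E_*/\log\Gamma$, so that $-\nu_*E_n\to(E_*,\dots,E_*)$ as $n\to\infty$.

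Let $\Lambda_{j(i)}$ be the level nearest to $1/h_i$. The $i$-th coordinate of $E_{j(i)}$ is at least $\log(1/\epsilon)-C$, and its other coordinates are bounded as $\epsilon\to0$. For small $\epsilon$ and large $n$, the system

$$E_0+\sum_i\nu_iE_{j(i)}=-\nu_*E_n$$

therefore has a unique solution, with $0<\nu_i\le C/\log(1/\epsilon)$. All partial sums on its left side have coordinates in $(\underline E,\bar E)$. Fix such an $\epsilon$. This choice does not depend on $z$.

**Choosing integers.** The second differences $E_{j-1}-2E_j+E_{j+1}$ tend to zero, and every tail of them spans $\mathbb R^d$. Indeed, suppose $\theta$ is orthogonal to a tail. Then $\sum_i\theta_i\log(1-1/(\Lambda_jh_i))$ is eventually affine in $j$ and tends to zero, so it eventually vanishes. The analytic function $\xi\mapsto\sum_i\theta_i\log(1-\xi/h_i)$ must vanish identically, which forces $\theta=0$.

Given $\iota\in(0,1)$, we can thus choose $d$ second differences, involving only levels above $1/h_d$, that generate an $\iota$-dense lattice. Take $n$ larger than their indices, and let $T\to\infty$.

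Place $\lfloor\sqrt T\rfloor$ zeros at each level involved in these differences. Choose real $m_0$, $m_{j(i)}$ and $m_n=\nu_*m_0$ so that $\sum_jm_jE_j=0$ and $\sum_jm_j=T-n$. Then $m_0\asymp T$ and $m_{j(i)}=\nu_im_0+O(\sqrt T)$. Round these counts while preserving their sum. Each $\log|\bar y_{i,T}|$ is now bounded independently of $T$.

Moving one zero from level $\Lambda_0$ to a level in $(1/h_i,1/h_{i+1})$ reverses exactly the first $i$ signs, where $1/h_{d+1}=\infty$. At most $d$ such moves match all signs to those of $\zeta$. Changing three counts by $\pm(1,-2,1)$ along one of the chosen differences preserves the signs and the total. After a bounded number of these changes,

$$|\log(\bar y_{i,T}/\zeta_i)|\le\iota\quad\text{for all }i.$$

For large $T$, the resulting ordering satisfies

$$e^{-\bar Em_0}\le|\bar y_{i,t}|\le e^{-\underline Em_0}\quad(m_0\le t\le T-m_n),\qquad |\bar y_{i,T-j}|\asymp(\Gamma h_i-1)^{-j}\quad(0\le j\le m_n). \tag{5}$$

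**Controlling the nonlinear error.** Constants below are independent of $n$ and $T$. By Appendix A, the ratios $y_{i,t}/\bar y_{i,t}$ are $1+o(1)$ at $t=m_0$. As long as they have stayed in $[1/2,2]$, summing the radial increments $O(\gamma_t|x_t|^2)$ and using (5) gives

$$|r_t-r_*|\le e^{-\underline Em_0}+C|\bar y_t|^2/\Gamma.$$

In particular, $v_t$ stays near $w_*$ for $t<T$.

In case (a), Taylor's formula shows that one step changes the $i$-th ratio by at most $C|y_t|^2/|\bar y_{i,t}|$. These changes sum to at most

$$CTe^{-(2\underline E-\bar E)m_0}+C\sum_{j\ge1}\Big(\frac{\Gamma h_1-1}{(\Gamma h_d-1)^2}\Big)^j=o(1)+O(1/\Gamma).$$

In case (b), equation (4) bounds each change by $C|y_t|$, and the sum is again $o(1)+O(1/\Gamma)$.

For large $n$ and then large $T$, induction keeps the ratios in $[1/2,2]$ up to time $T$. Thus $y_T=\zeta+O(\iota)+O(1/\Gamma)+o(1)$. Let $T\to\infty$, then $n\to\infty$, then $\iota\to0$. □

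## C A SWEEP THAT CONTROLS EVERY MODE

Write $0^m$ for $m$ zeros, and concatenate schedules by juxtaposition.

**Lemma 2.** *Let $w_0$ be admissible. There is $C$ such that, for all small $\epsilon$, there are signs $\varsigma_i$ and a continuous family of schedules $\sigma(p)$, $p\in[0,1]^d$, with the following properties.*

1. *The schedules have a common length $K\le C/\epsilon$ and entries in $[0,\epsilon]$. They begin and end with zero, and raise the level from $\eta$ to $2/h_d$.*
2. *For every $m\ge C/\epsilon$, the displacement $y(p)$ after $0^m\sigma(p)$ satisfies $|y(p)|\le\mu^{m/2}$ and*

$$\varsigma_iy_i(p)\ge\mu^{3m}\ \text{ if }p_i=1,\qquad \varsigma_iy_i(p)\le-\mu^{3m}\ \text{ if }p_i=0. \tag{6}$$

The proof occupies the rest of this appendix. Steps $\gamma_t$ and levels $\ell_t$ are indexed from the start of $\sigma(p)$.

### C.1 Construction

Partition $[\log\eta,\log(2/h_d)]$ into cells with lengths in $[\epsilon,2\epsilon]$. For each $i$, include a *special cell* of length $2\epsilon$ centered at $\log g_i+\theta_i\epsilon$. Here $\theta_i\in\{\pm1/2\}$ is arbitrary for free modes and is chosen in C.3 for driven modes. Such a partition exists for small $\epsilon$ because the $g_i$ are distinct.

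Cross an ordinary cell of length $2s$ with the single entry $s$. Cross special cell $i$ with the two entries $p_i\epsilon$ and $(1-p_i)\epsilon$. At each node of the partition, with level $\ell$, insert

$$1+\sum_{i\text{ driven}}\Big\lceil\frac{\Omega\epsilon}{\log^2(\ell/g_i)}\Big\rceil$$

zeros, where $\Omega$ is a large constant. The $j$-th node on either side of $\log g_i$ lies at a distance in $[j\epsilon/2,2j\epsilon]$ from it. Since $\sum_jj^{-2}<\infty$, we get $K\le C(1+\Omega)/\epsilon$.

Let $\ell^-<\gamma^0<\ell^+$ be the levels at the ends and center of special cell $i$. Its two steps are $(\ell^-,\gamma^0)$ on the face $p_i=0$, and $(\gamma^0,\ell^+)$ on the face $p_i=1$. Note that $\ell^-<g_i<\ell^+$.

### C.2 Free modes

Put $P_i=\prod_{t<K}(1-\gamma_th_i)$. Every step outside special cell $i$ stays on a fixed side of $g_i=1/h_i$ as $p$ varies. So $P_i$ has constant and opposite signs on the faces $p_i=0$ and $p_i=1$.

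Fix a small neighborhood of $g_i$ away from the other $g_j$. For small $\epsilon$, each node in it carries at most $d+1$ zeros. On the two faces, the factors in the special cell have modulus at least $c\epsilon$. Those at the $j$-th node or cell from $g_i$ have modulus at least $cj\epsilon$. Factors outside the neighborhood have modulus at least $c$. The inequality $j!\ge(j/e)^j$ therefore gives $|P_i|\ge e^{-C/\epsilon}$ on both faces.

### C.3 Driven modes

Fix a driven mode $i$. Put $f_1(\gamma)=1-\gamma h_i$, $f_2(\gamma)=(1-\gamma h_d)^2$, and $\pi_t=\prod_{j<t}f_2(\gamma_j)$. The second-order model of this mode is

$$\xi_0=\chi_i(\eta),\qquad \xi_{t+1}=f_1(\gamma_t)\xi_t-\gamma_t\tau_i\pi_t. \tag{7}$$

We show that $\xi_K$ has constant and opposite signs on the two faces, with $|\xi_K|\ge e^{-C/\epsilon}$.

**Decomposition into kicks.** We have $(f_2-f_1)\chi_i=-\gamma\tau_i$. So $\Delta_t=\xi_t-\chi_i(\ell_t)\pi_t$ satisfies $\Delta_0=0$ and $\Delta_{t+1}=f_1(\gamma_t)\Delta_t+J_t\pi_t$, where

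$$J_t=f_1(\gamma_t)\big(\chi_i(\ell_t)-\chi_i(\gamma_t)\big)+f_2(\gamma_t)\big(\chi_i(\gamma_t)-\chi_i(\ell_{t+1})\big).$$

Consequently,

$$\xi_K=\chi_i(\ell_K)\pi_K+\sum_{t<K}J_tW_t,\qquad W_t=\prod_{j<t}f_2(\gamma_j)\prod_{t<j<K}f_1(\gamma_j). \tag{8}$$

With dots denoting derivatives in $\log\gamma$, expansion at $\gamma_t$ gives

$$J_t=-s_t\dot\chi_i\,(f_1+f_2)+\tfrac12s_t^2\ddot\chi_i\,(f_1-f_2)+O(s_t^3). \tag{9}$$

**The central kick.** On either face, special cell $i$ has a single nonzero entry, at a time $t_*$. Its kick $J_*$ is the same on both faces. The function $f_1+f_2$ has a simple zero at $g_i$, and $\dot\chi_i\ne0$. Hence (9) gives $J_*=\epsilon^2(\beta_1\theta_i+\beta_0)+O(\epsilon^3)$ for constants $\beta_0$ and $\beta_1\neq0$. Choose $\theta_i$ so that $|J_*|\ge c\epsilon^2$.

Every step after $t_*$ exceeds $1/h_i$, and there is one more such step when $p_i=1$ than when $p_i=0$. Thus $W_{t_*}$ has constant and opposite signs on the faces. Its factors are bounded away from zero because $1/h_i<g_i<1/h_d$. Therefore $|W_{t_*}|\ge e^{-CK}$.

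**The other terms.** Let $\rho=|f_1|/f_2$ on $[\eta,g_i]$ and $\rho=f_2/|f_1|$ on $[g_i,2/h_d]$. Then $\rho<1$ except at $g_i$:

- On $[\eta,g_i)$, both $f_2-f_1$ and $f_2+f_1$ are positive.
- On $(g_i,1/h_d]$, we have $f_1+f_2<0$.
- On $[1/h_d,2/h_d]$, we have $f_2\le\gamma h_d-1<|f_1|$.

The one-sided derivatives of $\rho$ at $g_i$ are nonzero, so $\rho(\gamma)\le\exp(-c|\log(\gamma/g_i)|)$.

By (8), $|W_t/W_{t_*}|$ is at most $C$ times the product of $\rho(\gamma_j)$ over the times strictly between $t$ and $t_*$. The zeros at the $l$-th node from $g_i$ contribute a factor at most $e^{-c\Omega/l}$. An entry in the $j$-th cell beyond the special cell therefore has

$$|W_t/W_{t_*}|\le C(j+1)^{-c\Omega},\qquad |J_t|\le Cj\epsilon^2,$$

where the second bound uses (9). Zero entries have $J_t=0$, and each cell has at most two entries. Hence

$$\sum_{t\ne t_*}|J_tW_t|\le C\epsilon^2|W_{t_*}|\sum_{j\ge1}j(j+1)^{-c\Omega}.$$

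The constants here do not depend on $\Omega$. Fix $\Omega$ so large that this sum is at most $\frac14|J_*W_{t_*}|$.

Finally, at least $c/\epsilon$ steps lie in $[1/h_d,2/h_d]$, so $|\pi_K/W_{t_*}|\le Ce^{-c/\epsilon}$. For small $\epsilon$ we obtain $|\xi_K-J_*W_{t_*}|\le\frac12|J_*W_{t_*}|$, which proves the claim.

### C.4 Returning to the true dynamics

The sweep has at most $C/\epsilon$ steps of size at most $2/h_d$. If $m\epsilon$ is large, Lemma 1 and induction give $|y_{m+t}|\le e^{C/\epsilon}\mu^m$ and

$$y_{m+t}=\prod_{j<t}(I-\gamma_jH)\,y_m+O(e^{C/\epsilon}\mu^{2m}).$$

After increasing $\vartheta<1$, it follows that for a free mode

$$y_i(p)=\mu_i^m\big(\alpha_iP_i+O(e^{C/\epsilon}\vartheta^m)\big).$$

It also follows that $y_{m+t}=\mu^m\big(\alpha_d\prod_{j<t}(1-\gamma_jh_d)\,e_d+O(e^{C/\epsilon}\vartheta^m)\big)$. The nonlinear part of $\langle e_i,\nabla L(v_{m+t})\rangle$ is therefore $\mu^{2m}\big(\tau_i\alpha_d^2\pi_t+O(e^{C/\epsilon}\vartheta^m)\big)$. Comparing with (7), we get for a driven mode

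$$y_i(p)=\mu^{2m}\big(\alpha_d^2\xi_K+O(e^{C/\epsilon}\vartheta^m)\big).$$

All bounds are uniform in $p$. Once $m\epsilon$ exceeds a sufficiently large constant, the main terms dominate on the faces, (6) holds, and $|y(p)|\le\mu^{m/2}$. □

## D PROOF OF THEOREM 2

We first fix a large level $\Gamma$, then take $\epsilon$ small and $m\epsilon$ above a large constant.

**The schedules.** Let $\varrho$ consist of $n_0\le C/\epsilon$ equal entries, each at most $\epsilon$, that raise the level from $2/h_d$ to $\Gamma$. For parameters $p^1,\dots,p^R\in[0,1]^d$, set

$$s^j=0^m\;\sigma(p^j)\;\varrho\;\underbrace{\big(\sigma(p^{j'})\big)_{j'\ne j}\;0^m}_{\text{tail}}. \tag{10}$$

These are rearrangements of one another. Every sweep begins and ends with zero, so their forcing multisets also agree. For part 3, write the sweep in each tail backward, which makes $s^2$ the reverse of $s^1$. We use only that the tail has length $n\ge m$ and that its steps are at least $\Gamma$ and continuous in the parameters.

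**Entering the tail.** During $\varrho$ we have $|y|\le e^{C/\epsilon}\mu^{m/2}$. This is small, so $M(v)\succeq\frac34h_dI$ and $\|(I-\gamma M(v))^{-1}\|\le2$. By (3), run $j$ enters its tail with coordinates

$$\big(r_0,\;G\,x(p^j)\big),\qquad \|G^{-1}\|\le2^{n_0},\qquad r_*^b/2\le r_0^b\le2r_*^b.$$

Here $x(p)=\sum_iy_i(p)e_i$, and $G$ and $r_0$ depend continuously on $p^j$.

**Equations for the tail.** Fix $j$ and restart time at the beginning of the tail. Take a chain of length $l$ from $u_*$ to $z_j$. Pad it at the front to obtain $q_0,\dots,q_n$, with $q_t=u_*$ for $t\le n-l$ and $q_n=z_j$. For a small constant $\beta>0$, introduce unknowns

$$\zeta_t\in N_{q_t},\qquad |\zeta_t|\le\beta_t:=\beta\mu^{4\max(n-l-t,\,0)}\qquad(0\le t<n).$$

Put $\zeta_n=0$ and $\omega_t=q_t+\zeta_t$. We seek an orbit $v_t^b=r_t^b\omega_t^b$, with radii defined by

$$r_{t+1}^b=r_t^b\,\frac{|\omega_t^b|^2}{\langle\omega_t^b,\omega_{t+1}^b\rangle}. \tag{11}$$

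For $t<n-l$, the ratio in (11) is $1+O(\beta_{t+1}^2)$. The last $l$ ratios are positive and bounded for small $\beta$, because the chain has acute angles. So the radii are positive and bounded independently of $\Gamma$, $\epsilon$ and $m$.

By (11), block $b$ of the residual $v_{t+1}-v_t+\gamma_t\nabla L(v_t)$ is orthogonal to $\omega_t^b$. Since $\langle q_t^b,\omega_t^b\rangle=1$, the residual vanishes as soon as its orthogonal projection $\Pi_t$ onto $N_{q_t}$ does. Using $\nabla_bL(v_t)=\nabla_bL(\omega_t)/r_t^b$, this condition reads

$$\Pi_t\nabla L(q_t+\zeta_t)=Z_t/\gamma_t,\qquad Z_t^b=r_t^b\big(r_t^b\zeta_t^b-r_{t+1}^b(\Pi_t\omega_{t+1})^b\big). \tag{12}$$

For $t<n-l$ we have $\Pi_t\omega_{t+1}=\zeta_{t+1}$, and for the remaining times $\beta_t=\beta$. In both cases $|Z_t|\le C_1\beta_t$, with $C_1$ independent of $\Gamma$, $\epsilon$ and $m$.

By nondegeneracy, $\zeta\mapsto\Pi_t\nabla L(q_t+\zeta)$ has a Lipschitz local inverse $\Theta_t$ with $\Theta_t(0)=0$. Only finitely many such maps occur. Fix $\Gamma$ so large that

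$$\hat\zeta_t=\Theta_t(Z_t/\gamma_t) \tag{13}$$

is always defined and satisfies $|\hat\zeta_t|\le\beta_t$.

**One fixed point for all orderings.** The tail continues run $j$ precisely when

$$x(p^j)=X^j:=G^{-1}\big(r_0^b\zeta_0^b\big)_b.$$

For large $m\epsilon$ we have $|X^j|\le C2^{n_0}\mu^{4(m-l)}<\mu^{3m}$. Define

$$\hat p_i^j=\operatorname{clip}_{[0,1]}\Big(p_i^j-\varsigma_i\big(y_i(p^j)-\langle e_i,X^j\rangle\big)\Big). \tag{14}$$

Taken over all $j$, equations (13) and (14) define a continuous self-map of a finite product of cubes and closed balls. By Brouwer's theorem it has a fixed point.

By (6), $p_i^j=1$ implies $\hat p_i^j<1$, and $p_i^j=0$ implies $\hat p_i^j>0$. At the fixed point every parameter is therefore interior, and (14) gives $x(p^j)=X^j$. Equation (13) gives (12). Hence each tail is the true continuation of its run, and it ends in the direction $[\omega_n]=z_j$.

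**The horizon.** The schedules have length $2m+RK+n_0$, where $RK+n_0\le C_2/\epsilon$, and any $m\ge C_3/\epsilon$ is allowed. Given a large $T$, put $\epsilon=(C_2+2C_3+1)/T$. If necessary, split $\varrho$ into one more equal entry so that $T-RK-n_0$ is even. Then take $m=(T-RK-n_0)/2$. □

## E PROOF OF PROPOSITION 1

For part 1, choose $c_0>0$ with $\eta e^{2c_0}h_1<1$. By (3), there are $\bar\mu<1$ and an open neighborhood $V$ of $w_*$ such that every orbit starting in $V$ with steps in $[\eta,\eta e^{2c_0}]$ stays near $w_*$ and satisfies $|x_{t+1}|\le\bar\mu|x_t|$. The run without decay lies in $V$ at some time $t_0$. By continuity, so does every run with $\sum_ts_t\le c$, provided $c\le c_0$ is small enough. Uniform convergence follows.

For part 2, equation (4) shows that $r_t=\langle v_t,u_*\rangle$ stays positive under every schedule. Under the additional assumptions, $h_1/h_d\le3/2<2-\eta h_d$. Every mode is then free, so the limit found in Appendix A.2 is regular. Theorem 2 reaches each point of $\mathcal H$, and its schedule respects any given positive cap once $T$ is large. □
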